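# The Worst-Case Approximation Error of RAML: Exact Values at Low and High Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward augmented maximum likelihood (RAML) learns an average $Q'$ of softmax distributions, whereas the Bayes decision rule is obtained by decoding the softmax $Q$ of the average reward. For rewards in $[0,R]$ and temperature $\tau$, Ma et al. (2017) proved that $\mathrm{KL}(Q\|Q')\le 2\beta$, where $\beta=R/\tau$. We study the smallest function of $\beta$ that can replace $2\beta$. For every $\beta\ge 8$ it is exactly $\sigma(\sigma(\beta))$, where
$$\sigma(t)=\log\frac{e^t-1}{t}-1+\frac{t}{e^t-1}.$$
For every sufficiently small $\beta$ it is exactly the value of an explicit two-variable maximization, which is $\beta^4/128+O(\beta^5)$. At all temperatures we determine it within an absolute constant factor and bound it by $3\beta^4/128$. For rewards whose partition function does not depend on the reference output, the exact answer is $\sigma(\sigma(\beta))$ at every temperature. None of the bounds depends on the size of the output space.

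## 1 Introduction

Structured predictors are judged by rewards such as token accuracy or BLEU, which maximum likelihood training ignores. RAML (Norouzi et al., 2016) brings the reward into training by replacing each reference output with a softmax distribution over candidates. Ma et al. (2017) connected this method to Bayesian decision theory. They showed that its population target $Q'$ approximates a *softmax Q-distribution* $Q$ whose mode is the Bayes decision. Their Theorem 1 bounds the error by $2\beta$.

In the language of opinion pooling (Genest & Zidek, 1986), $Q$ and $Q'$ are the logarithmic and linear pools of one family of distributions. The ratio between unnormalized arithmetic and geometric means was bounded sharply by Specht (1960), and $\sigma$ is the logarithm of his constant. The same function is the maximal KL divergence of a bounded-range mechanism in differential privacy (Dong et al., 2020). Specht's inequality quickly improves $2\beta$ to $\sigma(\beta)\le\beta^2/8$ (§2.3). This is the best uniform bound we know to be available directly from earlier work.

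There are also local results. Baldi & Sadowski (2014) used Taylor expansions to compare averaged logistic outputs with normalized geometric means in dropout. Sargood et al. (2026) found a fourth-order KL expansion for a fixed instance of a related reward-tilting problem, with the variance of a conditional variance as its coefficient. In their problem, normalization follows averaging. In RAML it precedes averaging, and this order creates the main difficulty below.

We make three contributions. (1) At all temperatures, we find the order of the worst-case error, and we find its exact value for rewards with a constant partition function (§3.1). (2) For $\tau\le R/8$, we give the worst-case error over all bounded rewards in closed form (§3.2). (3) For all sufficiently large $\tau/R$, we show that a different family of tasks is exactly extremal, and we obtain the sharp constant $1/128$ (§3.3).

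## 2 Background

### 2.1 Notations

A *task* consists of a finite output space $\mathcal Y$, a distribution $P$ of input-output pairs $(X,Y)$, and a reward $r:\mathcal Y\times\mathcal Y\to[0,R]$. We fix $\tau>0$ and write $\beta=R/\tau$. Logarithms are natural. We write $\mathrm{kl}(p\|p')$ for the KL divergence between Bernoulli distributions with means $p$ and $p'$.

### 2.2 RAML and the Softmax Q-Distribution

The exponentiated payoff distribution of a reference $y$ and its partition function are
$$q(z|y)=\frac{e^{r(z,y)/\tau}}{Z(y)},\qquad Z(y)=\sum_{z\in\mathcal Y}e^{r(z,y)/\tau}.$$
The two distributions to be compared are
$$Q(z|x)\propto\exp\big(\mathbb E[r(z,Y)\mid X=x]/\tau\big),\qquad Q'(z|x)=\mathbb E[q(z|Y)\mid X=x].$$
As in Ma et al. (2017), both are given the input marginal $P(X)$. Thus $\mathrm{KL}(Q\|Q')$ is the average of the conditional divergences. Define
$$\Gamma(\beta)=\sup\mathrm{KL}(Q\|Q'),$$
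where the supremum is over all tasks with $R/\tau=\beta$. Their Theorem 1 reads $\Gamma(\beta)\le2\beta$. Their second theorem concerns the limit $\tau\to0$ under additional margin and tail assumptions, which we do not impose.

### 2.3 Specht's Inequality

Elementary calculus gives
$$\sigma(t)=\max_{0\le m\le1}\big\{\log(1-m+me^t)-mt\big\}.\tag{1}$$
Suppose a random variable $T$ takes values in an interval of length $t$. Bounding the exponential by its chord gives Specht's inequality,
$$0\le\log\mathbb Ee^T-\mathbb ET\le\sigma(t).\tag{2}$$
Since $\sigma(t)=\log\frac{\sinh(t/2)}{t/2}+\frac t2\coth\frac t2-1$, the classical expansions of $\sinh$ and $\coth$ give
$$\sigma(t)=\sum_{n\ge1}\Big[\log\Big(1+\frac{t^2}{4\pi^2n^2}\Big)+\frac{2t^2}{t^2+4\pi^2n^2}\Big].$$
So $\sigma$ is an increasing concave function of $t^2$, and
$$\sigma(t)\le t^2/8,\qquad \sigma(\kappa t)\le\kappa^2\sigma(t)\quad(\kappa\ge1).\tag{3}$$

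For a fixed input, Jensen's inequality and (2) yield
$$\log\frac{Q(z|x)}{Q'(z|x)}\le\mathbb E\log Z(Y)-\log\sum_{z'}e^{\mathbb Er(z',Y)/\tau}\le\sigma(\beta).$$

**What remains open.** The resulting bound $\Gamma\le\sigma$ controls the largest log-ratio rather than its mean. It does not identify the order of $\Gamma$, its value, or the tasks on which RAML is least accurate.

## 3 Worst-Case Approximation Error

We begin with bounds valid at every temperature (§3.1), and then give the two exact results (§3.2, §3.3).

### 3.1 Arbitrary Temperature

Call a task *balanced* if $Z(y)$ does not depend on $y$. Token accuracy on the set of all label sequences of a given length is an example.

**Theorem 1.** *For every $\beta>0$,*
$$\sigma(\sigma(\beta))\le\Gamma(\beta)\le\min\Big\{\frac{3\beta^4}{128},\ 16\,\sigma(\sigma(\beta))\Big\}.$$
*The supremum of $\mathrm{KL}(Q\|Q')$ over balanced tasks equals $\sigma(\sigma(\beta))$.*

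Theorem 1 (proved in Appendix A.2) shows that the error decays like $\tau^{-4}$. The bounds of §2 give $\tau^{-1}$ and $\tau^{-2}$. For balanced tasks, the upper bound comes from using (2) twice, once over references and once over predictions.

### 3.2 Low Temperature

In an unbalanced task, $\log q(z|y)$ can vary by almost $2\beta$ as $y$ changes, so the same argument gives only $\sigma(\sigma(2\beta))$. Our main result is that this extra freedom does not increase the worst-case error once $\tau\le R/8$.

**Theorem 2.** *For every $\beta\ge8$,*
$$\Gamma(\beta)=\sigma(\sigma(\beta)).$$
*In particular, $\Gamma(\beta)=\beta-2\log\beta-2+O(\beta^{-1}\log\beta)$ as $\beta\to\infty$.*

The proof is in Appendix A.3. The supremum is approached by tasks with two kinds of predictions. Those of the first kind never earn a reward. Each prediction of the second kind earns the full reward on its own small fraction of the references.

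### 3.3 High Temperature

The formula of Theorem 2 does not extend to all temperatures. Put $S_\varepsilon(t)=\varepsilon e^t/(1-\varepsilon+\varepsilon e^t)$ and
$$\Gamma_2(\beta)=\max_{\varepsilon,p\in[0,1]}\mathrm{kl}\Big(\varepsilon\ \Big\|\ p\,S_\varepsilon\big(2\beta(1-p)\big)+(1-p)\,S_\varepsilon(-2\beta p)\Big).\tag{4}$$
This is the worst error among tasks in which predictions and references each fall into two classes, with reward $R$ when the classes agree and $0$ otherwise.

**Theorem 3.** *There is an absolute constant $\beta_0>0$ such that*
$$\Gamma(\beta)=\Gamma_2(\beta)\qquad\text{for all }0<\beta\le\beta_0.$$
*Moreover, $\Gamma(\beta)=\beta^4/128+O(\beta^5)$ as $\beta\to0$.*

Since $\sigma(\sigma(\beta))\sim\beta^4/512$, Theorem 3 (proved in Appendix A.4) shows that imbalance asymptotically multiplies the worst-case error by four at high temperature.

### 3.4 Analysis and Discussion

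The following rounded values come from evaluating the formulas above. The lower value at $\beta=1$ uses $\varepsilon=1/7$ and $p=1/2$ in (4).

| $\beta$ | Ma et al.: $2\beta$ | Specht: $\sigma(\beta)$ | $\Gamma(\beta)$ |
|---|---|---|---|
| 1 | 2 | 0.123 | between 0.006 and 0.024 |
| 8 | 16 | 4.92 | 2.36 |
| 20 | 40 | 16.00 | 12.23 |

We do not determine $\Gamma$ exactly between $\beta_0$ and $8$, and our proof gives no numerical value for $\beta_0$. The threshold $8$ is not optimized, but it cannot be lowered to $3$. Indeed, taking $\varepsilon=1/12$ and $p=1/2$ gives $\Gamma_2(3)>0.16$, while $\sigma(\sigma(3))<0.13$.

## 4 Conclusion

We have found the best possible bound on the divergence between the softmax Q-distribution and the RAML target in two ranges of temperature, and its order at every temperature. Balanced tasks are extremal at low temperature, and two-class unbalanced tasks are extremal at high temperature. The transition between them remains to be described.

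## Appendix A: Proofs

### A.1 Reduction to Arrays

An *array* consists of probability vectors $Q$ and $P$ on finite sets $I$ (rows) and $J$ (columns), together with a function $f:I\times J\to[0,\beta]$. Write $\mathbb E_z$ for averaging over $z\sim Q$ and $\mathbb E_y$ for averaging over $y\sim P$. Set
$$u=f-\mathbb E_yf,\quad W(y)=\mathbb E_ze^{u},\quad a=\frac{e^u}{W},\quad\rho(z)=\mathbb E_ya,\quad K=-\mathbb E_z\log\rho.\tag{5}$$
Note that $\mathbb E_za=1$ and $\mathbb E_z\rho=1$. Merging identical rows or columns does not change $K$, and neither does deleting those of zero weight.

**Lemma 4.** *$\Gamma(\beta)$ is the supremum of $K$ over all arrays.*

*Proof.* It suffices to consider a single input $x$. Take $f=r/\tau$, $Q=Q(\cdot|x)$ and $P=P(\cdot|x)$. Then $Q(z)e^{u(z,y)}$ is proportional to $e^{f(z,y)}$. Hence $q(z|y)=Q(z)a(z,y)$, so $Q'=Q\rho$ and the divergence is $K$.

Conversely, given an array, let $\mathcal Y$ contain $N_z$ copies of each row $z$. Choose the integers $N_z$ large, with $N_ze^{\mathbb E_yf(z,y)}$ asymptotically proportional to $Q(z)$. Identify $J$ with any subset of $\mathcal Y$ of size $|J|$, let $Y\sim P$ on this subset, and use the reward $\tau f$ on these columns. The other columns are irrelevant. By continuity, the divergences of these tasks tend to $K$. ∎

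We next pass to the posterior distributions of $y$ given $z$. These average to the prior, a viewpoint familiar from Kamenica & Gentzkow (2011). Let $\mathbb E'$ denote averaging over $z\sim Q'=Q\rho$, and define
$$\bar w=\mathbb E_y\log W,\quad h=\log W-\bar w,\quad\pi_z(y)=\frac{a(z,y)}{\rho(z)},\quad d=\bar w+\log\rho,\quad G=e^{-d}.$$

**Lemma 5.** *Let $s=\sigma(\beta)$. Every array satisfies the following.*

(a) *$\mathbb E_yh=0$, and $h$ takes values in an interval of length $\beta$. In particular, $h\le\beta$.*

(b) *$\mathbb E_y\pi_z=1$ for each $z$, and $\mathbb E'\pi_z(y)=1$ for each $y$.*

(c) *$G(z)=\exp(\mathbb E_y\log\pi_z)$ and $0\le d\le\sigma(2\beta)$.*

(d) *$K=\bar w-\mathbb E_zd$, $\ \mathbb E_ze^d=e^{\bar w}$, and $\mathbb E'G=e^{-\bar w}$.*

(e) *$G(z)\ge\mathbb E_y[\pi_ze^{h-s}]$.*

*Proof.* We have $u(z,y)\le u(z,y')+\beta$, so $W(y)\le e^\beta W(y')$. This gives (a). Parts (b) and (d) and the identity in (c) follow from the definitions and $\mathbb E_yu=0$. Next, $d=\log\mathbb E_ye^{u-h}$, where $u(z,\cdot)-h$ has mean zero and lies in an interval of length $2\beta$. So (2) completes (c). Finally, $\mathbb E_y[\pi_ze^h]=G(z)\,\mathbb E_ye^u\le G(z)e^s$ by (2). ∎

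### A.2 Proof of Theorem 1

*Balanced tasks.* Let $L(z)=\log\mathbb E_ye^u$, which lies in $[0,\sigma(\beta)]$ by (2). If $Z$ is constant, then $\rho=Q'/Q$ is proportional to $e^L$. Thus
$$K=\log\mathbb E_ze^L-\mathbb E_zL\le\sigma(\sigma(\beta)).\tag{6}$$

To approach equality, let $\mathcal Y$ consist of $\mathbb Z_n$ and $N$ extra outputs, and let $Y$ be uniform on $\mathbb Z_n$. For $y\in\mathbb Z_n$, put $r(z,y)=R$ if $z\in\mathbb Z_n$ and $z-y\in\{0,\dots,j-1\}$, and put $r(z,y)=0$ otherwise. For each extra output $y$, put $r(\cdot,y)=r(\cdot,0)$. This task is balanced.

With $m=j/n$, the function $L$ equals $L_m=\log(1-m+me^\beta)-m\beta$ on $\mathbb Z_n$ and vanishes elsewhere. By (6),
$$K=\log(1-\varepsilon+\varepsilon e^{L_m})-\varepsilon L_m,\qquad\varepsilon=\frac{ne^{m\beta}}{N+ne^{m\beta}}.$$
The attainable pairs $(m,\varepsilon)$ are dense in $[0,1]^2$. Applying (1) twice shows that the supremum is $\sigma(\sigma(\beta))$.

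*General tasks.* Put $\Lambda(t)=\log\mathbb E_ze^{td}$. By Lemma 5(d), $K=\Lambda(1)-\Lambda'(0)$. Lemma 5(c), (2) and (3) give
$$K\le\sigma(\sigma(2\beta))\le\sigma(4\sigma(\beta))\le16\,\sigma(\sigma(\beta)).$$

By Lemma 5(e) and Jensen's inequality, $d(z)\le s-\mathbb E_y[\pi_zh]$. Averaging under $Q'$ and using (a) and (b), we obtain $\Lambda'(1)=\mathbb E'd\le s\le\beta^2/8$. Hence $0\le\Lambda'\le\beta^2/8$ on $[0,1]$.

Now $\Lambda'(t)$ and $\Lambda''(t)$ are the mean and variance of $d\in[0,\beta^2/2]$ under a tilted distribution. Therefore $\Lambda''\le\Lambda'(\beta^2/2-\Lambda')\le3\beta^4/64$ on $[0,1]$, and
$$K=\int_0^1(1-t)\Lambda''(t)\,dt\le\frac{3\beta^4}{128}.\qquad∎$$

### A.3 Proof of Theorem 2

Throughout this subsection $\beta\ge8$ and $s=\sigma(\beta)$. Define
$$c=\frac{s}{e^s-1},\qquad\psi(x)=x\log x+c(1-x),\qquad G_0=e^{c-1},\qquad M=G_0-c.$$
Then $\sigma(s)=-\log c-1+c$. The convex function $\psi$ vanishes at $e^{-s}$ and at $1$, and attains its minimum $-M$ at $G_0$. The function $\psi_-(x)=\psi(\min\{x,G_0\})$ is convex and nonincreasing on $(0,\infty)$. Put
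$$\chi(t)=\psi_-(e^{t-s}),\qquad\lambda=(s+c-1)e^{-s}.$$

**Lemma 6.** *We have $c<0.037$, and*
$$\chi(t)+\tfrac35\chi(t)^2\le-\lambda t\qquad\text{for all }t\le\beta.$$

*Proof.* Since $\log(1-e^{-\beta})\ge-1/(e^\beta-1)$, we have $s\ge\beta-\log\beta-1>4.92$. As $e^{4.92}>137$, it follows that
$$c<0.037,\qquad0.34<M\le e^{-1},\qquad0<\lambda\le(s-0.96)e^{-s}.$$
The last bound is decreasing for $s\ge4.92$, and it remains so after multiplication by $s$ or by $s-2$. Evaluating at $s=4.92$ gives
$$\lambda(s-2)<0.09,\qquad\lambda s<0.15.$$
Using $s\ge\beta-\log\beta-1$ instead gives
$$\lambda\beta\le\beta^2(\beta-4)e^{1-\beta}\le256e^{-7}<0.24.$$

Write $\delta=s-t$ and $F(t)=\chi+\frac35\chi^2+\lambda t$. For $\delta>1-c$,
$$\chi=c-(\delta+c)e^{-\delta},\qquad\chi'=-(\delta+c-1)e^{-\delta},\qquad\chi''=-(\delta+c-2)e^{-\delta}.$$
In particular $F(0)=F'(0)=0$. If $\delta\ge3$, then $\chi\ge-3e^{-3}>-0.15$, and so
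$$F''=\chi''\big(1+\tfrac65\chi\big)+\tfrac65(\chi')^2\le e^{-\delta}\big(-0.82+\tfrac65\delta^2e^{-\delta}\big)<0.$$
The region $\delta\ge3$ contains $t=0$, so $F\le0$ throughout it.

For the remaining values of $t$, note that $\chi$ is nonincreasing and that $x+\frac35x^2$ is increasing for $x\ge-M$. This gives the following bounds.

| Range | $\chi$ at most | $\chi+\frac35\chi^2$ at most | $\lambda t$ at most |
|---|---|---|---|
| $2\le\delta\le3$ | $c-3e^{-3}<-0.11$ | $-0.10$ | $0.09$ |
| $1-c\le\delta\le2$ | $c-2e^{-2}<-0.23$ | $-0.19$ | $0.15$ |
| $\delta\le1-c,\ t\le\beta$ | $-M<-0.34$ | $-0.27$ | $0.24$ |

In each range $F<0$. ∎

**Lemma 7.** *Let $A=\{z:G(z)>G_0\}$. If $Q'(A)\le0.26$, then $\mathbb E'\psi(G)\le0$.*

*Proof.* For $z\notin A$, Lemma 5(e) and the monotonicity and convexity of $\psi_-$ give
$$\psi(G(z))=\psi_-(G(z))\le\psi_-\big(\mathbb E_y[\pi_ze^{h-s}]\big)\le\mathbb E_y[\pi_z\chi(h)].\tag{7}$$
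If $Q'(A)=0$, averaging (7) and using Lemma 6 gives $\mathbb E'\psi(G)\le\mathbb E_y\chi(h)\le-\lambda\mathbb E_yh=0$. So assume $Q'(A)>0$.

Put $v_0=1-G_0>0.61$ and $C=M/v_0$. For $z\in A$, the chord of $\psi$ on $[G_0,1]$ gives
$$\psi(G(z))\le-C(1-G(z)).\tag{8}$$
Define
$$p(y)=\sum_{z\in A}Q'(z)\pi_z(y)>0,\qquad\gamma=\exp(\mathbb E_y\log p).$$
Then $\gamma\le\mathbb E_yp=Q'(A)\le0.26$. By Lemma 5(c) and the arithmetic-geometric mean inequality,
$$\sum_{z\in A}\frac{Q'(z)G(z)}{\gamma}=\sum_{z\in A}\exp\Big(\mathbb E_y\log\frac{Q'(z)\pi_z}{p}\Big)\le\sum_{z\in A}\mathbb E_y\frac{Q'(z)\pi_z}{p}=1.$$
Summing (7) and (8) with weights $Q'(z)$, and using Lemma 5(b), therefore yields
$$\mathbb E'\psi(G)\le\mathbb E_y[(1-p)\chi(h)]-C(\mathbb E_yp-\gamma).$$

Set $x(y)=p(y)/\gamma$ and $v(y)=-\chi(h(y))/C$, so that $v\le v_0<1$. Because $\mathbb E_y\log x=0$, the last bound can be written as
$$\mathbb E'\psi(G)\le(1-\gamma)\mathbb E_y\chi(h)+C\gamma\,\mathbb E_y\big[\log x-(1-v)(x-1)\big].$$
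The maximum of the bracket over $x>0$ is $-\log(1-v)-v$. For every $v\le v_0$, including negative $v$,
$$-\log(1-v)-v=v^2\int_0^1\frac{t\,dt}{1-tv}\le\frac{v^2}{v_0^2}\big(-\log(1-v_0)-v_0\big)=\frac{Mv^2}{v_0^2}.$$
Consequently,
$$\mathbb E'\psi(G)\le(1-\gamma)\,\mathbb E_y\Big[\chi(h)+\frac{\gamma}{(1-\gamma)v_0}\chi(h)^2\Big].$$
The coefficient of $\chi(h)^2$ is at most $0.26/(0.74\cdot0.61)<3/5$. By Lemma 6 and Lemma 5(a), the right side is at most $-(1-\gamma)\lambda\mathbb E_yh=0$. ∎

**Proof of Theorem 2.** The lower bound is part of Theorem 1. For the upper bound, suppose that some array has $K>\sigma(s)$. By Lemma 5(c) and (d), $\bar w\ge K$. Markov's inequality then gives
$$Q'(A)\le\frac{\mathbb E'G}{G_0}=\frac{e^{-\bar w}}{G_0}<\frac{e^{-\sigma(s)}}{G_0}=ce^{2-2c}<0.26.$$
So Lemma 7 applies. Since $Q'G=e^{-\bar w}Q$, its conclusion reads
$$0\ge e^{\bar w}\,\mathbb E'\psi(G)=-\mathbb E_zd+c(e^{\bar w}-1).$$
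It follows that
$$K=\bar w-\mathbb E_zd\le\max_{w\in\mathbb R}\{w-c(e^w-1)\}=-\log c-1+c=\sigma(s),$$
a contradiction. The asymptotic formula follows from $\sigma(t)=t-\log t-1+O(te^{-t})$. ∎

### A.4 Proof of Theorem 3

We follow the pattern of the stability method in extremal combinatorics (Simonovits, 1968). We first show that a maximizer is close to a two-class array, and then that any remaining deviation lowers $K$.

**Lemma 8.** *Let $U$ be a random vector in a Euclidean space with $\|U\|\le1$. Put $m=\mathbb EU$, $v=\|U-m\|^2$ and $\varphi=v-\mathbb Ev$. Then $\mathbb E\varphi^2\le1$.*

*Suppose that $\mathbb E\varphi^2\to1$ along a sequence of such vectors, in arbitrary dimensions. Then $\|m\|^2\to\frac12$ and $\mathbb Ev\to\frac12$. Moreover, with $n=m/\|m\|$ and $\eta=\operatorname{sign}\langle U,n\rangle\in\{\pm1\}$,*
$$\mathbb E\|U-\eta n\|^2\to0,\qquad\mathbb E\eta\to\tfrac1{\sqrt2},\qquad\mathbb E\big(\varphi-(1-\sqrt2\eta)\big)^2\to0.$$

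*Proof.* Write $\mu=\|m\|$, $\bar v=\mathbb Ev$, $S=(\mathbb E\varphi^2)^{1/2}$ and $T=-2\langle U-m,m\rangle$. Then
$$0\le v\le1-\mu^2+T,\qquad\mathbb ET=0,\qquad\mathbb ET^2\le4\mu^2\bar v,\qquad\mu^2\le1-\bar v.$$
Multiply the upper bound on $v$ by $v$, take expectations, and apply Cauchy–Schwarz to $\mathbb E[vT]=\mathbb E[\varphi T]$. This gives
$$S^2+\bar v^2\le(1-\mu^2)\bar v+S\sqrt{\mathbb ET^2}\le(1-\mu^2)\bar v+2S\mu\sqrt{\bar v}.\tag{9}$$
Thus $(S-\mu\sqrt{\bar v})^2\le\bar v(1-\bar v)$, and
$$S\le\mu\sqrt{\bar v}+\sqrt{\bar v(1-\bar v)}\le2\sqrt{\bar v(1-\bar v)}\le1.$$

If $S\to1$, this chain forces $\bar v\to\frac12$ and $\mu^2\to\frac12$. Then (9) forces $\mathbb ET^2\to1$, so $\mathbb E\langle U,n\rangle^2=\mu^2+\mathbb ET^2/(4\mu^2)\to1$. Since $\|U-\eta n\|^2\le2-2\langle U,n\rangle^2$, the first limit follows. The other two follow from it by boundedness, using $\mathbb E\langle U,n\rangle=\mu$ and $(\eta-1/\sqrt2)^2-\frac12=1-\sqrt2\eta$. ∎

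Write $b=\beta/2$ and $f=b(1+g)$, so that $|g|\le1$. The centered rows $U_z=g(z,\cdot)-\mathbb E_yg(z,\cdot)$ lie in the unit ball of $L^2(P)$. Define $m$, $v(z)$ and $\varphi(z)$ as in Lemma 8, with $z\sim Q$, and put
$$D(z,y)=U_z(y)-m(y),\qquad V=\mathbb E_z\varphi^2,\qquad k(y)=\mathbb E_z[\varphi D].$$

**Lemma 9.** *For $b\le1$, the following estimates hold with absolute implied constants. Every array satisfies*
$$K=\tfrac18b^4V+O(b^5),\tag{10}$$
$$\frac{\partial K}{\partial g(z,y)}=\tfrac12b^4\,Q(z)P(y)\,\big[\varphi(z)D(z,y)-k(y)+O(b)\big].\tag{11}$$
*If an array has positive weights and maximizes $K$ on its index sets, then for every $z$ and every $y$,*
$$\varphi(z)^2-4\,\mathbb E_y[kD(z,\cdot)]=V+O(b),\tag{12}$$
$$\mathbb E_z[\varphi D(\cdot,y)^2]=V+O(b).\tag{13}$$

*Proof.* We have $a=e^{bD}/\mathbb E_ze^{bD}$, where $|D|\le4$ and $\mathbb E_zD=\mathbb E_yD=0$. Hence
$$a=1+bD+\tfrac12b^2(D^2-\mathbb E_zD^2)+O(b^3),\qquad\rho=1+\tfrac12b^2\varphi+O(b^3).$$
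Since $K=\mathbb E_z[\rho-1-\log\rho]$, this proves (10).

Let $t(z)=1/\rho(z)$, $\ell(y)=\mathbb E_z[ta]$ and $\nu(z)=\mathbb E_y[\ell a]-1$. Then $\mathbb E_y\ell=1$ and $\mathbb E_z\nu=0$. Differentiating (5), with expectations read as weighted sums, gives
$$\frac{\partial K}{\partial f(z,y)}=Q(z)P(y)\big[(\ell-t)a-\nu\big],$$
$$\frac{\partial K}{\partial Q(z)}=1+\nu-\log\rho,\qquad\frac{\partial K}{\partial P(y)}=-\ell-\mathbb E_z[\nu f].$$
Because $\mathbb E_zt=1+\mathbb E_z[(\rho-1)^2/\rho]=1+O(b^4)$, we have
$$\ell=\mathbb E_zt+\mathbb E_z[(t-1)(a-1)]=1-\tfrac12b^3k+O(b^4),$$
$$\nu=\rho-1+\mathbb E_y[(\ell-1)(a-1)]=\rho-1-\tfrac12b^4\,\mathbb E_y[kD]+O(b^5).$$
In particular $\nu=1-t+O(b^4)$. Therefore
$$(\ell-t)a-\nu=(\ell-1)a+(1-t)(a-1)+O(b^4)=\tfrac12b^3(\varphi D-k)+O(b^4),$$
which proves (11).

Next,
$$\frac{\partial K}{\partial Q(z)}=1+\tfrac18b^4\big(\varphi^2-4\,\mathbb E_y[kD]\big)+O(b^5).$$
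At a maximizer with positive weights, this derivative is independent of $z$. The $Q$-average of the expression in parentheses is $V$, so (12) follows.

Finally, $f=\log a+\log W+\mathbb E_yf$ and $\mathbb E_z\nu=0$. Up to a term independent of $y$, the derivative $\partial K/\partial P(y)$ therefore equals
$$\mathbb E_z[(1-t)(a-1-\log a)]+O(b^5)=\tfrac14b^4\,\mathbb E_z[\varphi D^2]+O(b^5).$$
At the maximizer this derivative is independent of $y$. Since $\mathbb E_y\mathbb E_z[\varphi D^2]=\mathbb E_z[\varphi v]=V$, we obtain (13). ∎

**Proof of Theorem 3.** Call an array *two-class* if $g(z,y)=\eta(z)\xi(y)$ for sign functions $\eta$ and $\xi$. Substituting in (5), with $\varepsilon=Q(\eta=-1)$ and $p=P(\xi=-1)$, shows that its value $K$ is the expression maximized in (4). Thus $\Gamma_2\le\Gamma$.

A two-class array with $\mathbb E_y\xi=0$ and $\mathbb E_z\eta=1/\sqrt2$ has $V=1$, and every array has $V\le1$ by Lemma 8. By (10), both $\Gamma$ and $\Gamma_2$ equal $b^4/8+O(b^5)=\beta^4/128+O(\beta^5)$.

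Now suppose that $\Gamma(\beta)>\Gamma_2(\beta)$ along a sequence $\beta\to0$. For each such $\beta$, choose finite index sets carrying an array with $K>\Gamma_2(\beta)$. Take a maximizer on these sets, which exists by compactness, and delete the rows and columns of zero weight. The resulting arrays satisfy (12) and (13), and $V\to1$ by (10). We show that they are eventually two-class, which is a contradiction. Below, all $o(1)$ terms are uniform in any free row or column index.

*Step 1: every row is close to $\pm n$.* Lemma 8 supplies signs $\eta(z)$ and a unit vector $n\in L^2(P)$. This vector has mean zero, since it is a multiple of $m$. The lemma also gives, in $L^2(P)$,
$$k=\mathbb E_z\big[(1-\sqrt2\eta)(\eta-\tfrac1{\sqrt2})\big]\,n+o(1)=-\tfrac1{\sqrt2}n+o(1).$$
Fix $z$, and put $x=\langle U_z,n\rangle$ and $T=\|U_z\|^2$, so that $x^2\le T\le1$. Then $\varphi(z)=T-\sqrt2x+o(1)$, and (12) becomes
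$$H(x,T):=(T-\sqrt2x)^2+2\sqrt2x-3=o(1).$$
The function $H$ is convex in $T$, and
$$H(x,1)=2(x^2-1),\qquad H(x,x^2)=(x^2-1)\big((x-\sqrt2)^2+1\big).$$
So on the compact set $\{x^2\le T\le1\}$ it vanishes only where $|x|=1$. It follows that $\max_z\|U_z-\eta(z)n\|\to0$. Since $\|U_z\|^2\le1-(\mathbb E_yg)^2$, the row means $\mathbb E_yg$ also tend to zero uniformly.

*Step 2: every column is close to $\pm\eta$.* Choose any column $y$ in each array. Let $\varphi_y$ be the function $\varphi$ of Lemma 8 for the scalar random variable $g(z,y)$, $z\sim Q$. By Step 1, $D(z,y)=g(z,y)-\mathbb E_zg(\cdot,y)+o(1)$. Thus (13) gives $\mathbb E_z[\varphi\varphi_y]\to1$.

Both factors have norm at most one in $L^2(Q)$, so $\|\varphi_y\|\to1$ and $\|\varphi_y-\varphi\|\to0$. Lemma 8 in dimension one now provides a sign $\xi(y)$ and a sign function $\eta_y$ such that, in $L^2(Q)$,
$$g(\cdot,y)=\xi(y)\eta_y+o(1),\qquad\varphi_y=1-\sqrt2\eta_y+o(1).$$
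Comparing $\varphi_y$ with $\varphi$ gives $\|\eta_y-\eta\|\to0$.

The columns were chosen arbitrarily, so these limits are uniform in $y$. In particular $m(y)=\xi(y)/\sqrt2+o(1)$, and hence $n(y)=\xi(y)+o(1)$. Together with Step 1, this yields
$$\begin{gathered}\max_z\mathbb E_y(g-\eta\xi)^2\to0,\qquad\max_y\mathbb E_z(g-\eta\xi)^2\to0,\\ \mathbb E_y\xi\to0,\qquad\mathbb E_z\eta\to\tfrac1{\sqrt2}.\end{gathered}\tag{14}$$

*Step 3: every entry equals $\eta\xi$.* For any sequence of arrays satisfying (14), the definitions give, uniformly,
$$D=g-\tfrac1{\sqrt2}\xi+o(1),\qquad\varphi=1-\sqrt2\eta+o(1),\qquad k=-\tfrac1{\sqrt2}\xi+o(1).$$
Write a single entry as $g(z,y)=\theta\,\eta(z)\xi(y)$, with $\theta\in[-1,1]$. Then (11) becomes
$$\frac{\partial K}{\partial\theta}=\tfrac12b^4Q(z)P(y)\big[1+(1-\sqrt2\eta(z))\theta+o(1)\big].$$
Raising $\theta$ to $1$ does not increase any of the errors in (14), so this estimate holds uniformly along the way. The resulting change in $K$ is
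$$\tfrac12b^4Q(z)P(y)(1-\theta)\Big[1+(1-\sqrt2\eta(z))\frac{1+\theta}2+o(1)\Big].$$
The bracket is at least $2-\sqrt2+o(1)$, which is eventually positive for all entries at once. Maximality therefore forces $\theta=1$ at every entry. The array is two-class, contradicting $K>\Gamma_2(\beta)$. ∎
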